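# A Counting Proof of the Haussler–Kearns–Schapire Bound for Consistent and Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Haussler, Kearns and Schapire on learning $\{0,1\}$-valued concepts from independent, noise-free examples. The theorem bounds the probability of mistake of any algorithm that selects a consistent hypothesis from the target class. With an extra factor of two, it also covers the Bayes algorithm under any nondegenerate prior. Our proof counts the labelings of a random sample from below, by cutting each error pattern at its $t$th zero, where $t$ is the number of training examples. It uses no random partition of the sample, no union bound and no tail estimate. It recovers the whole theorem, including the distribution-dependent bound and the leading constant, and shows that two additive terms in that bound can be deleted.

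## 1 Introduction

Suppose that a learner sees the values of an unknown concept $f$, belonging to a known class $\mathcal F$ of $\{0,1\}$-valued functions, on $t$ instances drawn independently from a distribution $\mathcal D$. It must then predict the value of $f$ on one further instance. A Bayesian learner bases this prediction on a prior over $\mathcal F$, and we would like to know how often it can be wrong when that prior is incorrect.

Haussler, Kearns and Schapire [8] answer this question in their Theorem 3, the one result of their paper that is stated as a theorem (see also their Equations (23) and (24)). Let $N_m$ be the expected number of ways in which $\mathcal F$ labels $m$ random instances, and put

$$
B=\inf_{k\ge1}\left(\frac{\ln N_{t+k}+1}{k\ln(1+t/k)}+\frac1k\right). \tag{1}
$$

They prove that any algorithm that selects a consistent hypothesis from $\mathcal F$ errs with probability at most $B$. For a nondegenerate prior this includes the Gibbs algorithm, and the Bayes algorithm errs with probability at most $2B$. If $\mathcal F$ has finite Vapnik–Chervonenkis (VC) dimension $d\ge1$, then $B\le(1+o(1))(d/t)\ln(t/d)$ as $t/d\to\infty$.

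Their proof refines the double sample method [15,2], letting the number $k$ of additional instances vary as in Massart [11] and Shawe-Taylor, Anthony and Biggs [13]. One fixes $t+k$ instances, splits them at random, estimates the chance that a bad labeling survives training, and sums over the labelings. Later work replaces the last step by a change of measure. Examples are the bounds of Catoni [4] and the conditional mutual information bounds of Steinke and Zakynthinou [14] for $k=t$, Haghifam et al. [5] for $k=1$, and Lu et al. [10] for general $k$.

We argue in the opposite direction. A consistent learner that errs often can be used to produce many different labelings, since we can train it wherever we want agreement with $f$ and it has a fair chance of disagreeing elsewhere. The closest earlier argument that we know is the "factorial ghost identity" of Hanneke and Kontorovich [6]. In a study of support vector machines, they express the $j$th moment of the error through the number of $j$-element subsets that are wholly misclassified after training on the rest of the sample. Moments of the risk are also obtained by counting subsets in Campi and Garatti [3]. Our estimate for a single moment rests on the same observation as [6]. What we add, and believe to be new, is a way of charging all the moments to one count of labelings. The theorem then follows from the binomial formula.

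## 2 Summary of results

After fixing notation in Section 3, we prove the counting lemma in Section 4. In Section 5 we deduce the theorem of [8] and compare the argument with earlier ones. These two sections contain the entire proof. The only combinatorial result we quote is Sauer's lemma, which serves, as in [8], only to convert $N_m$ into the VC dimension.

The remaining material is not needed for the theorem. In Section 6 we show that for $t\ge4$ the same lemma bounds the probability of mistake of a consistent algorithm by $(\ln N_{2t})/t$. In the appendix we give a direct proof of the $d/m$ bound of [8] for a correct prior, which that paper obtains by quoting the analysis of the one-inclusion graph algorithm.

## 3 Notational conventions

Throughout, $\mathcal F$ is a class of functions from an instance space $X$ to $\{0,1\}$, and $t\ge1$ is an integer. Instances are drawn from $\mathcal D$ independently of each other and of the target. As in [8], we assume measurability wherever it is needed. For $\mathbf x=(x_1,\dots,x_m)$ let

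$$
\Pi_m(\mathbf x)=\{(g(x_1),\dots,g(x_m)):g\in\mathcal F\},\qquad N_m=\mathbf E_{\mathbf x\in\mathcal D^m}\bigl[\,|\Pi_m(\mathbf x)|\,\bigr].
$$

A set of instances is *shattered* if $\mathcal F$ labels it in all possible ways, and the *VC dimension* $d$ is the largest size of a shattered set. Sauer's lemma [12], in the form given in [2], states that for $m\ge d\ge1$ and all $\mathbf x$,

$$
|\Pi_m(\mathbf x)|\le(em/d)^d. \tag{2}
$$

A *consistent algorithm* maps $t$ examples labeled by some $f\in\mathcal F$ to a hypothesis $h\in\mathcal F$ that agrees with $f$ on those examples. It may be randomized and may depend on the order of the examples. As in [8], $h$ is selected before the test instance is seen. For a fixed target $f$, the *error* of the algorithm is the random variable

$$
R=\Pr_{x\in\mathcal D}[h(x)\ne f(x)],
$$

and its *probability of mistake* is $\varepsilon=\mathbf E[R]$. We take $R^0=1$.

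A prior $\mathcal P$ on $\mathcal F$ is *nondegenerate* if, for every finite sample labeled by a member of $\mathcal F$, the set of concepts consistent with the sample has positive probability. Conditioning $\mathcal P$ on this set gives the *posterior*. The *Gibbs algorithm* draws $h$ from the posterior, so it is consistent. The *Bayes algorithm* predicts the label of larger posterior probability, breaking ties with a fair coin.

## 4 Bounding the moments of the error by the number of labelings

**Lemma 1** *For any consistent algorithm, any target $f\in\mathcal F$ and any integer $k\ge1$,*

$$
\sum_{j=0}^{k}\binom{t+j-1}{j}\,\mathbf E[R^j]\;\le\;N_{t+k}. \tag{3}
$$

**Proof:** Draw $\mathbf x=(x_1,\dots,x_{t+k})$. The *error pattern* of $g\in\mathcal F$ is the binary string that has a 1 in position $i$ exactly when $g(x_i)\ne f(x_i)$. There are $|\Pi_{t+k}(\mathbf x)|$ distinct error patterns.

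Let $W$ be the set of binary words that have exactly $t$ zeros, have at most $k$ ones, and end in a zero. Say that $w\in W$ *occurs* if it is a prefix of some error pattern. A pattern has at most one prefix in $W$, namely the one ending at its $t$th zero. Hence at most $|\Pi_{t+k}(\mathbf x)|$ words occur, and

$$
\sum_{w\in W}\Pr[w\text{ occurs}]\le N_{t+k}.
$$

Fix one of the $\binom{t+j-1}{j}$ words $w\in W$ with $j$ ones. Run the algorithm on the $t$ examples in the positions where $w$ is 0. Its hypothesis lies in $\mathcal F$ and is correct in those positions. The $j$ instances in the positions where $w$ is 1 are independent of this run, so the hypothesis is wrong on all of them with probability $\mathbf E[R^j]$. When this happens, $w$ occurs. Thus $\Pr[w\text{ occurs}]\ge\mathbf E[R^j]$, and (3) follows. $\square$

For example, when $t=k=2$ the words are $00$, $100$, $010$, $1100$, $1010$ and $0110$, and the lemma reads $1+2\,\mathbf E[R]+3\,\mathbf E[R^2]\le N_4$.

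## 5 Bounding the probability of mistake: incorrect priors

The following statement contains Theorem 3 of [8].

**Theorem 2** *Let the target be drawn from any distribution $\mathcal Q$ on $\mathcal F$, and let $\mathcal P$ be a nondegenerate prior. After $t$ random examples, any consistent algorithm, and in particular the Gibbs algorithm with prior $\mathcal P$, has probability of mistake at most*

$$
\inf_{k\ge1}\frac{\ln N_{t+k}}{k\ln(1+t/k)}, \tag{4}
$$

*and hence at most the quantity $B$ of Equation (1). The Bayes algorithm with prior $\mathcal P$ has probability of mistake at most twice (4). If $\mathcal F$ has VC dimension $1\le d<\infty$, then*

$$
B\le(1+o(1))\,\frac dt\ln\frac td,
$$

*where $o(1)$ depends only on $t/d$ and tends to zero as $t/d\to\infty$.*

**Proof:** Since (4) does not depend on the target, we may fix $f$ and average over $\mathcal Q$ afterwards. We have $\binom{t+j-1}{j}\ge t^j/j!\ge\binom kj(t/k)^j$, and $\mathbf E[R^j]\ge\varepsilon^j$ by Jensen's inequality. So Lemma 1 gives

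$$
N_{t+k}\;\ge\;\sum_{j=0}^k\binom kj\Bigl(\frac{t\varepsilon}{k}\Bigr)^j\;=\;\Bigl(1+\frac{t\varepsilon}{k}\Bigr)^k\;\ge\;\Bigl(1+\frac tk\Bigr)^{k\varepsilon}, \tag{5}
$$

where the last step is Bernoulli's inequality for the exponent $\varepsilon\in[0,1]$. Taking logarithms yields (4).

For the Bayes algorithm, fix the examples and the test instance, and let $q$ be the posterior probability of the wrong label. The Gibbs algorithm errs with probability $q$. The Bayes algorithm can err only if $q\ge1/2$, so it errs with probability at most $2q$. Averaging over the instances gives the factor of two.

Finally, let $L=\ln(t/d)>0$ and $r=\lceil L\rceil$, and take $k=rt$ in (1), which is essentially the choice made in [8]. Then $k\ln(1+t/k)\ge t/(1+1/r)$, while (2) gives $\ln N_{t+k}\le d\,(L+1+\ln(1+r))$. Therefore

$$
B\le\Bigl(1+\frac1r\Bigr)\frac dt\bigl(L+3+\ln(1+r)\bigr)=(1+o(1))\,\frac dt\,L.\qquad\square
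$$

It is worth recording what has been removed. The proof in [8] passes to sampling without replacement from the columns of a matrix. It estimates a hypergeometric probability, takes a union bound over the rows, sums the resulting tail bounds with an optimized cutoff, and transfers the result back to independent sampling. The Bayes algorithm needs a further argument about weighted columns. The standard device of bounding a maximum by an exponential moment would dispose of the cutoff, but would retain the random split, the hypergeometric estimate and the sum over rows. Here all of these steps are replaced by the fact that a string has at most one $t$th zero. The terms $+1$ and $1/k$ in (1) came from summing the tails, which explains their absence from (4).

The identity of Hanneke and Kontorovich [6], transferred to our setting, gives $\binom{t+j}{j}\mathbf E[R^j]\le N_{t+j}$ for each $j$ separately. One well-chosen $j$ gives the asymptotic rate, but these separate inequalities do not give (1). To see this, suppose that $N_m$ equals a constant $N$ for large $m$, and let $t\to\infty$. The best single moment bounds $t\varepsilon$ by $\min_{j\ge1}(j!\,N)^{1/j}$ in the limit. By Stirling's formula this is $\ln N+\frac12\ln\ln N+O(1)$ for large $N$, whereas (1) requires $\ln N+1$. Adding the moments as in Lemma 1 removes this loss, together with the need to choose $j$.

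## 6 A double sample is enough

In [8] the leading constant 1 is obtained by taking $k$ much larger than $t$, and we did the same above in order to estimate $B$ itself. If only the probability of mistake is of interest, Lemma 1 gives this constant with $k=t$.

**Corollary 3** *Let $t\ge4$. For any consistent algorithm and any target $f\in\mathcal F$, we have $\mathbf E[e^{tR}]\le N_{2t}$. Consequently*

$$
\varepsilon\le\frac{\ln N_{2t}}{t}\qquad\text{and}\qquad\Pr[R\ge a]\le N_{2t}\,e^{-ta}\quad\text{for all }a>0. \tag{6}
$$

*If the VC dimension satisfies $1\le d\le2t$, then $\varepsilon\le(d/t)\ln(2et/d)$.*

**Proof:** Let

$$
\varphi(z)=\sum_{j=0}^t\binom{t+j-1}{j}z^j-e^{tz}.
$$

The Taylor coefficients of $\varphi$ are nonnegative up to degree $t$ and negative afterwards, so $\varphi(z)/z^t$ is nonincreasing on $(0,1]$. Also $\varphi(1)=\binom{2t}{t}-e^t>0$, because $\binom84=70>e^4$ and $\binom{2t}{t}$ grows by a factor of at least 3 when $t$ increases by one. Since $\varphi(0)=0$, we have $\varphi\ge0$ on $[0,1]$. Lemma 1 with $k=t$ now gives $\mathbf E[e^{tR}]\le N_{2t}$. The other claims follow from Jensen's inequality, Markov's inequality and (2). $\square$

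The second bound in (6) is the Occam's razor bound $|\mathcal F|e^{-ta}$ for finite classes [1], with $N_{2t}$ in place of $|\mathcal F|$. The usual double sample argument [2] has $2\cdot2^{-ta/2}$ in place of $e^{-ta}$.

## 7 Conclusions and future research

The bound of Haussler, Kearns and Schapire follows from one count: a consistent learner with probability of mistake $\varepsilon$ forces at least $\sum_{j\le k}(t\varepsilon)^j/j!$ labelings of $t+k$ instances on average. We have not revisited their inequalities relating mistakes to information gain, whose proofs are already elementary.

Consistency is what lets us place the zeros of an error pattern wherever we choose. It would be interesting to find an equally direct count for noisy labels, where the learner errs on part of its training sample.

## Appendix

Here we treat a correct prior. Equations (21) and (22) of [8] are derived there from the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [9], which rests on bounding the density of a graph and then orienting its edges. The orientation can be avoided by carrying weights through the familiar induction for the density bound of [9]. We claim no novelty for the weighted inequality, which also follows from the orientation and underlies Haussler's packing bound [7].

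For $p:\{0,1\}^m\to[0,\infty)$, let $|p|=\sum_y p(y)$. Let $S(p)$ be the sum of $\min(p(y),p(y'))$ over all unordered pairs $y,y'$ that differ in exactly one coordinate.

**Lemma 4** *Let $d\ge0$ be an integer. If the support of $p$ shatters no set of more than $d$ coordinates, then $S(p)\le d\,|p|$.*

**Proof:** We use induction on $m$. If $m=0$ or $d=0$, the support has at most one element and $S(p)=0$. Otherwise let $p_0$ and $p_1$ be the functions on $\{0,1\}^{m-1}$ obtained by fixing the last bit, and put $u=\max(p_0,p_1)$ and $v=\min(p_0,p_1)$. The hypothesis holds for $u$ with the value $d$. It holds for $v$ with the value $d-1$, since adding the last coordinate to a set shattered by the support of $v$ gives a set shattered by the support of $p$.

The pairs that differ in the last coordinate contribute $|v|$ to $S(p)$. For neighbors $y,y'\in\{0,1\}^{m-1}$, consider the two numbers $\min(p_b(y),p_b(y'))$, $b=0,1$. The smaller equals $\min(v(y),v(y'))$, and the larger is at most $\min(u(y),u(y'))$. Hence

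$$
S(p)\le S(u)+S(v)+|v|\le d\,|u|+(d-1)|v|+|v|=d\,|p|.\qquad\square
$$

**Theorem 5** *Let the target be drawn from the learner's prior $\mathcal P$, and let $d_m(\mathbf x)$ be the VC dimension of $\mathcal F$ restricted to $\{x_1,\dots,x_m\}$. After $m-1$ random examples, the Bayes algorithm errs on the $m$th instance with probability at most $\mathbf E[d_m(\mathbf x)]/m\le d/m$. The Gibbs algorithm errs with probability at most $2\,\mathbf E[d_m(\mathbf x)]/m$.*

**Proof:** Fix $\mathbf x$, and let $p$ be the distribution of $(f(x_1),\dots,f(x_m))$. When the Bayes algorithm predicts the $i$th label from the other $m-1$, its probability of mistake is the part of $S(p)$ that comes from pairs differing in coordinate $i$. By Lemma 4, these $m$ probabilities sum to at most $d_m(\mathbf x)$. By symmetry they have equal expectations over $\mathbf x$, which proves the first claim.

For the second, let $q$ be the posterior probability of the label 1. The Gibbs algorithm errs with conditional probability $2q(1-q)$, which is at most twice the Bayes value $\min(q,1-q)$. $\square$
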